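# TRAINING PROJECTION LAYERS ACROSS ACTIVE MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that ends in a projection onto hard constraints is only piecewise smooth, and training moves its outputs from one active manifold to another. Known rates either confine training to one smooth piece or fall back on the slower, weaker guarantees for general Lipschitz functions. We show that one random tightening of each constraint, drawn before training and then frozen, removes this obstacle. For polyhedral and smooth convex constraints, constant-step gradient descent attains the $\mathcal O(1/T)$ stationarity rate while crossing any number of active manifolds, with no assumption of strict complementarity or conditioning. If each context caches its last face, $T$ iterations call the projection solver only $\mathcal O(\sqrt T)$ times per context. With $p$ parameters and $N$ contexts, both bounds hold down to gradient norm $\tilde{\mathcal O}(p/N)$. All three orders are optimal for this algorithm, up to logarithms. The proof rests on a stability bound for faces and Jacobians that holds for all pairs of parameters at once, so it survives the optimizer's adaptation to the noise.

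## 1 INTRODUCTION

Projection layers enforce hard constraints by mapping the raw output of a network to the nearest feasible point (Amos & Kolter, 2017; Grontas et al., 2026). Given contexts $x_1,\dots,x_N$, feasible sets $\mathcal C_n\subseteq\mathbb R^d$, losses $\varphi_n$ and a backbone $y_n(\theta)\triangleq f_\theta(x_n)$ with $\theta\in\mathbb R^p$, training solves

$$\min_\theta\ \Phi(\theta)\triangleq\frac1N\sum_{n=1}^N\varphi_n\big(\Pi_{\mathcal C_n}(y_n(\theta))\big).\tag{P}$$

The Active-Set Projection Layer (ASPL; Anonymous, 2027) exploits the face on which each projection lands. It differentiates on that face, reuses it in the next forward pass, and calls a full solver only when the reused face fails an optimality test. Its $\mathcal O(1/T)$ rate assumes that $\Phi$ is smooth and that every context stays on one active manifold, with a uniform complementarity margin and uniform conditioning. The rate across manifolds is left open there, as is the question whether the faces ever stop changing.

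Three kinds of results allow faces to change. Conservative Jacobians give asymptotic convergence with vanishing steps, without a rate (Bolte et al., 2021; Yang et al., 2026). Methods for Lipschitz functions take $\mathcal O(\varepsilon^{-3})$ steps to make some *average* of nearby gradients smaller than $\varepsilon$ (Zhang et al., 2020; Cutkosky et al., 2023). In that class, getting close to a point with a small subgradient is intractable (Kornowski & Shamir, 2022). Randomized smoothing (Duchi et al., 2012; Berthet et al., 2020) yields a smooth expectation, but redrawing the noise makes the gradient stochastic and disturbs the cached faces.

We draw the noise once. The difficulty is that training then adapts to it, and can drive contexts exactly onto the boundaries between faces. We show that only a small fraction of the contexts can be in such a position at any parameter. Our contributions are:

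**(C1) Uniform stability (Theorem 1).** Between any two parameters, the total change in faces and Jacobians is at most proportional to the displacement of the raw outputs, plus a capacity term. This covers curved constraints and any optimizer.

**(C2) Convergence across manifolds (Theorem 2).** Our main result is that cached-face training reaches gradient norm $\varepsilon$ in $\mathcal O(\varepsilon^{-2})$ iterations and $\mathcal O(\varepsilon^{-1})$ solver calls per context, for every $\varepsilon$ above $\tilde{\mathcal O}(p/N)$. At the resulting point, $\Phi$ has small slope in every direction.

**(C3) Dependence on the active set (Theorem 3).** The step size depends on the expected number $k$ of binding constraints, and not on $d$. For polyhedra with two-sided noise, the dependence is only $\sqrt k$, up to a logarithm.

**(C4) Sharpness (Proposition 2).** The orders $1/T$, $\sqrt T$, $p/N$ and $\sqrt k$ are attained. The faces need not settle for any draw of the noise, and without noise the theorem fails.

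## 2 Framework

### 2.1 The projection layer and its faces

We drop the index $n$ when discussing one context. Its feasible set is

$$\mathcal C=\{z\in\mathbb R^d: c_i(z)\le b_i,\ i=1,\dots,m\},$$

where both $c$ and $b$ may vary with the context. Affine equalities are allowed and are not perturbed: we project onto their solution space first and work in orthonormal coordinates on it. Norms are Euclidean or operator norms unless marked.

**Assumption A (Constraints).** *Each $c_i$ is convex and $C^\infty$, with $\|\nabla c_i\|\le1$, $\|\nabla^2c_i\|\le\kappa$ and $\|\nabla^3c_i\|\le\kappa^2$.*

Polyhedra have $\kappa=0$. After scaling, the functions $\sqrt{1+\|Bz+u\|^2}-a^\top z$ give ellipsoids and second-order cones with a rounded apex.

For $z=\Pi_{\mathcal C}(y)$, the active set is $\mathcal A(y)\triangleq\{i:c_i(z)=b_i\}$. A set $I\subseteq\mathcal A(y)$ is a *valid face* if its gradients at $z$ are linearly independent and $y-z=\sum_{i\in I}\lambda_i\nabla c_i(z)$ with $\lambda\ge0$. Let $A$ have these gradients as rows. The reduced Jacobian $J_I$ is defined by

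$$H\triangleq\mathrm{Id}+\sum_{i\in I}\lambda_i\nabla^2c_i(z),\qquad S\triangleq AH^{-1}A^\top,\qquad J_I\triangleq H^{-1}-H^{-1}A^\top S^{-1}AH^{-1}.\tag{1}$$

It satisfies $0\preceq J_I\preceq\mathrm{Id}$.

**Definition 1 (Regular point).** *A point $y$ is* regular *if $\mathcal A(y)$ is a valid face with all multipliers positive, and* degenerate *otherwise.*

Near a regular point the active set is constant and $D\Pi_{\mathcal C}=J_{\mathcal A(y)}$ (Appendix A2). This is the Jacobian that the reduced backward pass of ASPL computes.

### 2.2 Frozen random offsets

**Assumption B (Offsets).** *All offsets are independent. Each $b_i$ has an absolutely continuous distribution function with $F_i'\le F_i/\sigma$. The functions $c_i$ and the maps $y_n(\cdot)$ do not depend on the offsets.*

The main example is the tightening $b_i=\bar b_i-\sigma\xi_i$ of arbitrary nominal offsets $\bar b_i$, with $\xi_i$ standard exponential. Every output then satisfies the nominal constraints exactly. The backbone may read $\bar b$, and the losses may depend on $b$.

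Fix a convex parameter set $\Theta$ and closed convex sets $Y_n\supseteq y_n(\Theta)$. They may meet any number of faces.

**Assumption C (Feasibility).** *With probability at least $1-\delta_0$, the following event $\mathcal E_n$ holds for every $n$: the set $\mathcal C_n$ is nonempty and, if $\kappa>0$, the multipliers satisfy $\|\lambda\|_1\le\Lambda$ at every $y\in Y_n$.*

Slater's condition implies this (Appendix A2).

Call $i$ a *support constraint* at $y$ if the projection of $y$ onto the other $m-1$ constraints exists and violates constraint $i$. Let $k\ge1$ bound the expected number of support constraints, for every $n$ and $y\in Y_n$. When $\mathcal C\ne\emptyset$, support constraints are active. So $k$ counts binding constraints, and $k=m$ is always admissible. Define

$$\rho_0\triangleq\frac k\sigma+3\kappa k\sqrt{\frac\Lambda\sigma}+\kappa^2\Lambda .\tag{2}$$

For polyhedra, $\rho_0=k/\sigma$ whatever the constraint matrix.

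**Assumption D (Backbone and loss).** *On $\Theta$, $\|Dy_n\|\le L_f$ and $Dy_n$ is $M_f$-Lipschitz. Each $\nabla\varphi_n$ is $M_\varphi$-Lipschitz and has norm at most $G$ on $\Pi_{\mathcal C_n}(Y_n)$.*

### 2.3 Cached-face training

Algorithm 1 is the training loop of ASPL with an exact solver. Almost surely, every active set is a valid face (Appendix A2), so each line is well defined.

> **Algorithm 1** Cached-face training
>
> Set $I_n\leftarrow\emptyset$ for all $n$. For $t=0,\dots,T-1$:
>
> 1. For each $n$, let $z_n$ be a nearest point to $y_n(\theta_t)$ on the face $\{c_i=b_i,\ i\in I_n\}$.
> 2. Accept $z_n$ if it is feasible and $y_n(\theta_t)-z_n$ is a nonnegative combination of the $\nabla c_i(z_n)$, $i\in I_n$.
> 3. Otherwise **call the solver**: set $z_n\leftarrow\Pi_{\mathcal C_n}(y_n(\theta_t))$ and let $I_n$ be its active set.
> 4. Set $g_t\leftarrow\frac1N\sum_nDy_n(\theta_t)^\top J_{I_n}\nabla\varphi_n(z_n)$ and $\theta_{t+1}\leftarrow\theta_t-\eta g_t$.

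By convexity, an accepted point is the exact projection.

## 3 Stability and Convergence

We measure the change in one context by a number $\omega_n(\theta,\theta')\in[0,1]$. If $y_n(\theta)$ and $y_n(\theta')$ are regular and have the same active set, then

$$\omega_n(\theta,\theta')\triangleq\big\|D\Pi_{\mathcal C_n}(y_n(\theta))-D\Pi_{\mathcal C_n}(y_n(\theta'))\big\|.$$

Otherwise $\omega_n(\theta,\theta')\triangleq1$. Let $\mathcal H(r)$ be the logarithm of the covering number of $\{(y_n(\theta))_{n\le N}:\theta\in\Theta\}$ at radius $r$, in the norm $\max_n\|y_n\|$.

**Theorem 1 (Uniform stability).** *Suppose Assumptions A–C hold. Fix $r>0$ and $\delta\in(0,1)$, and put $\rho=\rho_0$ and*

$$\zeta\triangleq14\rho_0r+\frac{2\mathcal H(r)+\log(1/\delta)}N .$$

*With probability at least $1-\delta-\delta_0$, simultaneously for all $\theta,\theta'\in\Theta$,*

$$\sum_{n=1}^N\omega_n(\theta,\theta')\ \le\ 2\rho\sum_{n=1}^N\|y_n(\theta)-y_n(\theta')\|+N\zeta .\tag{3}$$

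The parameters in (3) may be chosen with full knowledge of the offsets. Taking $\theta'=\theta$ shows that no parameter makes more than $N\zeta$ contexts degenerate.

**Proposition 1 (Size of the capacity term).** *Suppose $\Theta$ lies in a ball of radius $R$ and each $y_n$ is $L_f$-Lipschitz. For a suitable $r$,*

$$\zeta\le\frac{14+2p\log(1+2\rho_0NL_fR)+\log(1/\delta)}N .$$

*If each $y_n$ is affine with $\|Dy_n\|\le L_f$, another choice of $r$ gives a bound independent of $p$:*

$$\zeta=\mathcal O\Big(\Big[\frac{\rho_0^2L_f^2R^2(d+\log N)}N\Big]^{1/3}+\frac{d+\log(N/\delta)}N\Big).$$

For the main result, set

$$L\triangleq GM_f+(M_\varphi+2\rho G)L_f^2,\qquad\beta\triangleq GL_f\zeta,\qquad\Delta\triangleq\Phi(\theta_0)-\inf_\Theta\Phi .$$

**Theorem 2 (Convergence across active manifolds).** *Suppose Assumptions A–D hold. On the event of Theorem 1, every run of Algorithm 1 with $\eta\le1/L$ and $\theta_0,\dots,\theta_T\in\Theta$ satisfies*

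$$\frac1T\sum_{t<T}\|g_t\|^2\le\frac{4\Delta}{\eta T}+4\beta^2,\tag{4}$$

$$\frac{\#\{\text{solver calls}\}}N\le1+4\rho L_f\sqrt{\eta\Delta T}+3\zeta T.\tag{5}$$

*Moreover, for every $t<T$ and $\theta\in\Theta$,*

$$\big|\Phi(\theta)-\Phi(\theta_t)-\langle g_t,\theta-\theta_t\rangle\big|\le\beta\|\theta-\theta_t\|+\tfrac L2\|\theta-\theta_t\|^2.\tag{6}$$

*In particular, for $\eta=1/L$ and every $T\le L\Delta/\beta^2$,*

$$\min_{t<T}\|g_t\|^2\le\frac{8L\Delta}T,\qquad\frac{\#\{\text{solver calls}\}}N\le1+\frac{5\sqrt{L\Delta T}}{GL_f}.\tag{7}$$

By Proposition 1, the range of (7) extends to $T$ of order $(N/p)^2$, up to logarithms. The objective is the finite sum (P) for the offsets actually drawn, and it is nonsmooth. By (6), its slope at $\theta_t$ is nevertheless at most $\|g_t\|+\beta$ in every direction within $\Theta$. Goldstein stationarity gives no such bound.

The set $\Theta$ only specifies where the constants hold. If they hold globally, one may take the ball of radius $\eta TGL_f$ about $\theta_0$, which the iterates cannot leave. Its radius enters the first bound of Proposition 1 logarithmically.

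The leading term of $\rho_0$ adds up the binding constraints one at a time. On a polyhedron, a direction tangent to the face is nearly orthogonal to most constraints that are about to bind. This gives a smaller constant.

**Theorem 3 (Square-root law for polyhedra).** *Suppose Assumptions A–C hold with $\kappa=0$ and $F_i'\le F_i(1-F_i)/\sigma$, as for logistic offsets. For a fixed segment of length $\ell$ in $Y_n$, the probability that $\mathcal C_n\neq\emptyset$ and the segment contains a degenerate point is at most*

$$\frac\ell\sigma\sqrt{20\,k\log(17m)}.$$

*Theorems 1 and 2 then hold with $\rho=\sigma^{-1}\min\{k,\sqrt{20k\log(17m)}\}$.*

**Remark 1 (Other noise laws).** Theorems 1 and 2 hold with $k=m$ for any independent offsets with densities at most $1/\sigma$, including uniform and Gaussian ones. In Lemmas 1 and 2, replace the bound $F_i'\le F_i/\sigma$ by $F_i'\le1/\sigma$.

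**Remark 2 (Minibatches).** Suppose the update uses an unbiased estimate of $g_t$ with variance at most $v^2$. Taking expectations in (6) gives (4) in expectation, with the additional terms $2L\eta v^2+4\beta v$. This is the $\mathcal O(T^{-1/2})$ stochastic rate, down to the floor $4\beta(\beta+v)$.

## 4 Sharpness

**Proposition 2.** *In (i)–(iii), $d=2$, each context has one linear constraint, and $G$ and $L_f$ are absolute constants.*

*(i) The rates. For every $T$ and $N$ there is an instance with $L\Delta=1$ on which Algorithm 1 with $\eta=1/L$ has $\|g_t\|^2=1/T$ for all $t$. It makes $\Omega(\sqrt T)$ expected solver calls per context.*

*(ii) The floor. For $2\le p\le N+1$ there is an instance with the following properties, for all offsets and all $\eta>0$. From every starting point, the cached faces change infinitely often. From an open set of starting points, every iteration has $\|g_t\|\ge(p-1)/N$ and makes at least $p-1$ solver calls.*

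*(iii) The noise. With deterministic offsets, $p=1$ and any $N$ and $\eta$, a run can have $\|g_t\|=1$ and make $N$ solver calls in every iteration.*

*(iv) The square root. The bound of Theorem 3 is attained up to a factor $\mathcal O(\sqrt{\log(17m)})$.*

In (ii), every minimizer has $p-1$ degenerate contexts. Perturbation therefore cannot justify the assumption that training ends on fixed, strictly complementary faces.

## 5 Conclusion

After one frozen perturbation of the offsets, exact-gradient training through a projection layer has the smooth rate across active manifolds. The solver is needed in an $\mathcal O(T^{-1/2})$ fraction of the forward passes. Both statements hold down to a floor that this algorithm cannot avoid.

The step size shrinks with $\sigma$, and the floor is small only when $N$ exceeds the capacity of the backbone. We count solver calls and not their cost, and projecting onto a curved face is itself a nonlinear solve. Nonconvex sets and the apex of a Lorentz cone are not covered.

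# Appendix

## A1 Addendum to Section 1: related work

**Training through constraint layers.** Algorithm 1 and its local rate are due to Anonymous (2027). Yang et al. (2026) prove subsequential convergence of Adam through polyhedral projections. Schneider & Kuhn (2026) obtain a smooth rate for a different layer when the outputs stay in a smooth patch. Chen et al. (2026) give Goldstein-type guarantees under inexact gradients. Díaz et al. (2026) bound the identification time within one degenerate solve. We know of no earlier $\mathcal O(1/T)$ rate for exact-gradient training across the faces of a projection layer, and no sublinear bound on its solver calls.

**Few changes imply approximate smoothness.** Allen-Zhu et al. (2019) use this principle for wide ReLU networks near a random initialization. Foster et al. (2018) use a margin condition to obtain uniform convergence of gradients for a ReLU. Here the constraints are coupled through an optimization problem and may be curved or nearly dependent, and the parameters range over a large set.

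**Perturbed offsets.** Random right-hand sides appear in the simplex analyses of Kelner & Spielman (2006) and Bach et al. (2025). The leave-one-out argument of Lemma 1 follows the isolation technique of Beier & Vöcking (2006). Related arguments bound the length of Lasso paths (Li & Singer, 2018; Sharma, 2026). In the path analyses, the parameter moves along a line that does not depend on the noise, whereas a training trajectory does. Lemma 4 is the perceptron covering argument of Zhang (2002).

## A2 Addendum to Section 2: sensitivity and feasibility

**Independence of the gradients.** By Sard's theorem, almost surely $b_I$ is a regular value of $c_I=(c_i)_{i\in I}$ for every $I$. The active gradients are then independent at every feasible point, as in Spingarn & Rockafellar (1979). Multipliers exist and are unique, and a point is degenerate exactly when an active constraint has multiplier zero. We discard the exceptional null set.

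**Sensitivity.** At a regular point with active set $I$, the pair $(z,\lambda)$ solves $z+A^\top\lambda=y$ and $c_I(z)=b_I$. The Jacobian of this system and its inverse are

$$K=\begin{bmatrix}H&A^\top\\A&0\end{bmatrix},\qquad K^{-1}=\begin{bmatrix}J_I&B\\B^\top&-S^{-1}\end{bmatrix},\qquad B\triangleq H^{-1}A^\top S^{-1}.\tag{8}$$

The implicit function theorem gives a smooth solution for nearby $(y,b)$. Its multipliers and inactive slacks stay positive, so it is the projection. Thus regularity is an open condition, and

$$\partial z/\partial y=J_I,\qquad\partial\lambda/\partial y=B^\top,\qquad\partial\lambda/\partial b_I=-S^{-1}.\tag{9}$$

Since $H\succeq\mathrm{Id}$, we also have $B^\top B\preceq S^{-1}$.

**Monotonicity.** Let $(z,\lambda)$ and $(z',\lambda')$ be optimal pairs for the same $y$ and offsets $b$ and $b'$. Convexity and complementarity give $\langle y-z,z'-z\rangle\le\lambda^\top(b'-b)$. Adding the symmetric inequality yields

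$$\|z-z'\|^2\le(\lambda-\lambda')^\top(b'-b).\tag{10}$$

**Slater's condition implies Assumption C.** Suppose each context has a point $z_0$ with $c_i(z_0)\le\bar b_i-2s$ for all $i$, and $\|y-z_0\|\le R_0$ on $Y_n$. The exponential tightening leaves margin $s$ in all contexts, except with probability $\delta_0=Nme^{-s/\sigma}$. In that case

$$s\|\lambda\|_1\le\langle y-z,z-z_0\rangle\le R_0^2/4,$$

so $\Lambda=R_0^2/(4s)$ is admissible. By (10), the tightening moves each output by at most $(\Lambda\sigma\max_i\xi_i)^{1/2}$.

## A3 Addendum to Section 3: proofs

### A3.1 Estimates for one context

Let $z^{-i}(y)$ be the projection of $y$ onto all constraints except $i$, and put $\psi_i(y)\triangleq c_i(z^{-i}(y))$. If those constraints are infeasible, put $\psi_i\triangleq-\infty$. The function $\psi_i$ does not depend on $b_i$, and it is 1-Lipschitz when finite. By the definition of $k$,

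$$\sum_i\mathbb E\,F_i(\psi_i(y))\le k\qquad(y\in Y).\tag{11}$$

**Lemma 1 (Degenerate points are rare).** *The probability that $\mathcal C\neq\emptyset$ and a fixed set $U$ contains a degenerate point is at most $k\ell/\sigma$ if $U\subseteq Y$ is a segment of length $\ell$. It is at most $\frac52kr/\sigma$ if $U$ is a ball of radius $r\le\sigma$ centered in $Y$.*

*Proof.* Suppose constraint $i$ is active at $y$ with multiplier zero. Then $z^{-i}(y)=\Pi_{\mathcal C}(y)$, so $b_i=\psi_i(y)$. The set $\psi_i(U)$ is an interval. Given the other offsets, $b_i$ falls in it with probability equal to the oscillation of $h_i\triangleq F_i\circ\psi_i$ on $U$.

By Assumption B, $\log h_i$ is $(1/\sigma)$-Lipschitz when $\psi_i$ is finite. On a segment, the oscillation is therefore at most $\sigma^{-1}\int_Uh_i$. On a ball with center $\hat y$, it is at most $2\sinh(r/\sigma)h_i(\hat y)\le\frac52(r/\sigma)h_i(\hat y)$. Sum over $i$ and apply (11). □

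At a regular $y$ with active set $I$, define

$$\chi(y)\triangleq\|S^{-1}\|^{1/2},\qquad\Gamma(y)\triangleq3\kappa\sqrt{|I|}\,\chi(y)+\kappa^2\Lambda,$$

with $\chi=0$ if $I=\emptyset$. Set $\chi=\Gamma=0$ if $y$ is degenerate or the event $\mathcal E$ fails. For polyhedra, $\Gamma\equiv0$.

**Lemma 2 (Average conditioning).** *Let $\kappa>0$ and $y\in Y$. Then $\mathbb E\,\chi(y)^2\le k\Lambda/\sigma$ and $\mathbb E\,\Gamma(y)\le\rho_0-k/\sigma$.*

*Proof.* Fix $i$ and all offsets except $b_i$. Let $V$ be the open set of values of $b_i$ for which $y$ is regular and $i$ is active.

On $V$ we have $b_i<\psi_i(y)$. Otherwise $z^{-i}(y)$ would be feasible and hence equal to $\Pi_{\mathcal C}(y)$. It would then admit a multiplier vector with $\lambda_i=0$, contradicting uniqueness. The density of $b_i$ on $V$ is therefore at most $F_i(\psi_i(y))/\sigma$.

By (10), $\lambda_i$ is nonincreasing in $b_i$ on all of $V$. By (9), its derivative is $-(S^{-1})_{ii}<0$. It is thus injective on $V$, and a change of variables gives

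$$\int_{V\cap\{\lambda_i\le\Lambda\}}(S^{-1})_{ii}\,db_i\le\Lambda .$$

Multiply by the density bound, take expectations, and sum over $i$. Since $\chi^2\le\operatorname{tr}S^{-1}$, (11) gives the first claim.

The inequality $b_i<\psi_i(y)$ also gives $\mathbb E[|\mathcal A(y)|\,\mathbf 1\{y\text{ regular}\}]\le k$. The second claim follows by Cauchy–Schwarz. □

**Lemma 3 (Variation along a face).** *Suppose $\mathcal E$ holds and a segment $[y,y']\subseteq Y$ of length $\ell$ consists of regular points. Then*

$$\|D\Pi_{\mathcal C}(y)-D\Pi_{\mathcal C}(y')\|\le\min\Big\{\int_{[y,y']}\Gamma,\ \ 2\ell\,\Gamma(y)\Big\}.$$

*Proof.* The active set $I$ is constant on the segment. If $\kappa=0$ or $I=\emptyset$, so is the Jacobian. Otherwise, differentiate at unit speed. By (9), $\|\dot z\|\le1$ and $\|\dot\lambda\|\le\|B\|\le\chi$. Assumption A then gives

$$\|\dot A\|\le\kappa\sqrt{|I|},\qquad\|\dot H\|\le\kappa\sqrt{|I|}\,\chi+\kappa^2\Lambda .$$

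The derivative of $K^{-1}$ is $-K^{-1}\dot KK^{-1}$. With $J=J_I$, its diagonal blocks give

$$\dot J=-J\dot HJ-J\dot A^\top B^\top-B\dot AJ,$$

$$\tfrac d{ds}S^{-1}=B^\top\dot HB-B^\top\dot A^\top S^{-1}-S^{-1}\dot AB .$$

Hence $\|\dot J\|\le\Gamma$, which is the first bound, and $\|\frac d{ds}S^{-1}\|\le\chi^2\Gamma$.

The latter inequality implies $|\dot\chi|\le\chi\Gamma/2$, and so $|\dot\Gamma|\le\Gamma^2/2$ almost everywhere. Thus $1/\Gamma$ is $\frac12$-Lipschitz on the segment. If $\ell\,\Gamma(y)\le1$, then $\Gamma\le2\Gamma(y)$ throughout, and the second bound follows from the first. If $\ell\,\Gamma(y)>1$, it holds because both Jacobians lie between $0$ and $\mathrm{Id}$. □

### A3.2 Proof of Theorem 1

We dominate $\omega_n$ near each pair of points of a cover by one random variable, and then use independence across contexts. If $r>\sigma$, then $\zeta>1$ and (3) is trivial. So let $r\le\sigma$.

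*Step 1: a dominating variable.* Take a cover of size $e^{\mathcal H(r)}$. Projecting its components onto the convex sets $Y_n$ keeps it a cover. Fix two of its elements $\hat y,\hat y'$, and put $\ell_n\triangleq\|\hat y_n-\hat y_n'\|$. Let $U_n$ be the union of $[\hat y_n,\hat y_n']$ and the balls of radius $r$ about its endpoints.

Set $X_n\triangleq0$ if $\mathcal E_n$ fails. On $\mathcal E_n$, set $X_n\triangleq1$ if $U_n$ contains a degenerate point, and otherwise

$$X_n\triangleq\min\Big\{1,\ \int_{[\hat y_n,\hat y_n']}\Gamma+2r\,\Gamma(\hat y_n)+2r\,\Gamma(\hat y_n')\Big\}.$$

Suppose $\mathcal E_n$ holds and the outputs at $\theta,\theta'$ are within $r$ of $\hat y,\hat y'$. Then $\omega_n(\theta,\theta')\le X_n$. Indeed, if the connected set $U_n$ has no degenerate point, the active set is constant on it. Lemma 3 then applies to the three segments joining $y_n(\theta)$, $\hat y_n$, $\hat y_n'$ and $y_n(\theta')$.

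*Step 2: its mean.* Lemmas 1 and 2 and Fubini's theorem give

$$\mathbb EX_n\le\frac k\sigma(\ell_n+5r)+\Big(\rho_0-\frac k\sigma\Big)(\ell_n+4r)\le\rho\ell_n+5\rho_0r.\tag{12}$$

*Step 3: concentration.* The $X_n$ are independent and lie in $[0,1]$, so $\mathbb Ee^{X_n}\le\exp((e-1)\mathbb EX_n)$. By Markov's inequality,

$$\mathbb P\Big(\sum_nX_n>2\sum_n\mathbb EX_n+u\Big)\le e^{-u}.$$

Take $u=2\mathcal H(r)+\log(1/\delta)$ and a union bound over the $e^{2\mathcal H(r)}$ pairs. With probability at least $1-\delta-\delta_0$, all $\mathcal E_n$ hold and no pair exceeds its bound.

Finally, $\ell_n\le\|y_n(\theta)-y_n(\theta')\|+2r$. Substituting this into (12) and using $\rho\le\rho_0$ gives (3). □

### A3.3 Proof of Proposition 1

**Lemma 4 (Sparse cover).** *Let $a_1,\dots,a_M$ lie in the unit ball, and let $j\ge1$ be an integer. There is a set $\mathcal W_j$ of at most $(2M+1)^j$ vectors such that every $w$ in the unit ball has some $\tilde w\in\mathcal W_j$ with $\max_i|a_i^\top(w-\tilde w)|<j^{-1/2}$.*

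*Proof.* Let $\mathcal W_j$ consist of the sums of at most $j$ terms $\pm j^{-1/2}a_i$. Start from $\tilde w=0$. While some $i$ violates the bound, add $j^{-1/2}a_i$ with the sign of $a_i^\top(w-\tilde w)$. Each addition lowers $\|w-\tilde w\|^2$ by at least $1/j$, so there are at most $j$ additions. □

For the first claim of Proposition 1, the volume bound gives $\mathcal H(r)\le p\log(1+2L_fR/r)$. Take $r=1/(\rho_0N)$.

For the second, translate $\Theta$ so that its ball is centered at $0$. Apply Lemma 4 to $w=\theta/R$ and the vectors $Dy_n^\top u/L_f$, where $u$ ranges over a $\frac12$-net of the unit sphere of $\mathbb R^d$ with at most $5^d$ points. This yields a cover of radius $2L_fR/\sqrt j$. Hence

$$\mathcal H(r)\le\lceil4L_f^2R^2/r^2\rceil\log(2N5^d+1).$$

Take $r^3=L_f^2R^2(d+\log N)/(\rho_0N)$. □

### A3.4 Proof of Theorem 2

Step 1 turns (3) into the expansion (6). Step 2 applies it along the run, and Step 3 counts the solver calls.

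*Step 1: the expansion.* Put $u=\theta-\theta_t$. For context $n$ and $s\in[0,1]$, write $y(s)=y_n(\theta_t+su)$ and $z(s)=\Pi_{\mathcal C_n}(y(s))$. Let $J$ be the reduced Jacobian used at iteration $t$. The curve $z$ is Lipschitz, and wherever it is differentiable,

$$\|\dot z(s)-J\dot y(s)\|\le\omega_n(\theta_t,\theta_t+su)\,\|\dot y(s)\|.\tag{13}$$

If $y(0)$ and $y(s)$ are regular with the same active set, (13) is the chain rule. Otherwise $\omega_n=1$. In that case, nonexpansiveness of $2\Pi_{\mathcal C_n}-\mathrm{Id}$ gives $\|\dot z-\dot y/2\|\le\|\dot y\|/2$. The same bound holds for $J\dot y$ because $0\preceq J\preceq\mathrm{Id}$, and (13) follows.

Write $\gamma(s)=\nabla\varphi_n(z(s))$. Then

$$\gamma(s)^\top\dot z(s)-\gamma(0)^\top J\dot y(0)=\gamma(s)^\top\big(\dot z(s)-J\dot y(s)\big)+\big(\gamma(s)-\gamma(0)\big)^\top J\dot y(s)+\gamma(0)^\top J\big(\dot y(s)-\dot y(0)\big).$$

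In absolute value, the three terms are at most $GL_f\omega_n\|u\|$, $M_\varphi L_f^2s\|u\|^2$ and $GM_fs\|u\|^2$. By (3), the average of $\omega_n$ over $n$ is at most $2\rho L_fs\|u\|+\zeta$. So for almost every $s$,

$$\Big|\frac d{ds}\Phi(\theta_t+su)-\langle g_t,u\rangle\Big|\le Ls\|u\|^2+\beta\|u\|.$$

Integrating proves (6).

*Step 2: descent.* Apply (6) with $\theta=\theta_{t+1}$, and use $\eta\le1/L$:

$$\Phi(\theta_{t+1})\le\Phi(\theta_t)-\frac\eta2\|g_t\|^2+\eta\beta\|g_t\|\le\Phi(\theta_t)-\frac\eta4\|g_t\|^2+\eta\beta^2 .$$

Summing gives (4). By Cauchy–Schwarz,

$$\sum_{t<T}\|g_t\|\le2\sqrt{\Delta T/\eta}+2\beta T.\tag{14}$$

*Step 3: solver calls.* Suppose $y_n(\theta_t)$ and $y_n(\theta_{t+1})$ are regular with the same active set $I$. A regular point has only one valid face, so the cache holds $I$ after iteration $t$.

The next projection lies on the face of $I$. It also satisfies the optimality conditions for the convex set $\{c_i\le b_i,\ i\in I\}$, which contains that face. It is therefore the unique nearest point of the face, and it is accepted.

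A call at iteration $t+1$ thus forces $\omega_n(\theta_t,\theta_{t+1})=1$. The first iteration makes at most $N$ calls. By (3) and (14),

$$\frac{\#\{\text{calls}\}}N\le1+\sum_{t<T}\big(2\rho L_f\eta\|g_t\|+\zeta\big)\le1+4\rho L_f\sqrt{\eta\Delta T}+(4\rho GL_f^2\eta+1)\zeta T .$$

Since $2\rho GL_f^2\le L\le1/\eta$, this is (5).

If $\eta=1/L$ and $T\le L\Delta/\beta^2$, then $\beta^2\le L\Delta/T$ and $\zeta T\le\sqrt{L\Delta T}/(GL_f)$. Together with $\rho\le L/(2GL_f^2)$, these give (7). □

### A3.5 Proof of Theorem 3

Write $c_i(z)=a_i^\top z$, absorbing constants into $b_i$. Step 1 expresses the crossing probability through the inactive constraints. Steps 2 and 3 show that few of the nearby ones correlate with a tangent direction.

*Step 1: a crossing formula.* Parametrize the segment as $y(s)$, $s\in[0,\ell]$, at unit speed. For a set $I$ with independent rows, let $z_I(s)$ be the projection of $y(s)$ onto $\{a_i^\top z=b_i,\ i\in I\}$, with multipliers $\lambda_I(s)$. These depend on the offsets only through $b_I$. The velocity $w_I=\dot z_I$ is constant, has norm at most 1, and is orthogonal to $a_i$ for $i\in I$.

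At a degenerate $y(s)$, let $I$ be the support of the multipliers and $I'=\mathcal A(y(s))\setminus I$. Then $b_i=a_i^\top z_I(s)$ for all $i\in I'$. Given $b_I$, this confines $b_{I'}$ to a segment. So almost surely $I'$ is a singleton $\{i\}$, and $a_i^\top w_I\neq0$.

Changing variables from $b_i$ to $s$ bounds the probability in question by

$$\sum_I\sum_{i\notin I}\mathbb E\int_0^\ell\mathbf 1\{\lambda_I(s)>0\}\,|a_i^\top w_I|\,F_i'(a_i^\top z_I(s))\prod_{l\notin I\cup\{i\}}\big(1-F_l(a_l^\top z_I(s))\big)\,ds .$$

Now use $F_i'\le F_i(1-F_i)/\sigma$, which extends the product to all $l\notin I$. That product, times the indicator, is the probability given $b_I$ that $y(s)$ is regular with active set $I$. The bound becomes $\sigma^{-1}\int_0^\ell\mathbb E\,Q(s)\,ds$, where

$$Q(s)\triangleq\sum_{i\notin\mathcal A}F_i(a_i^\top z)\,|a_i^\top w_{\mathcal A}|.$$

Here $z$ and $\mathcal A$ are the projection and active set of $y(s)$. We set $Q$, and the variables $W$ and $Z$ below, to zero unless $\mathcal C\neq\emptyset$ and $y(s)$ is regular.

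*Step 2: an inactive group has small weight.* Fix $s$. For an index set $\mathcal S$, put $W(\mathcal S)\triangleq\sum_{i\in\mathcal S}F_i(a_i^\top z)$. An inactive constraint has $a_i^\top z=\psi_i(y(s))$, so (11) gives

$$\mathbb E\,W(\mathcal A^c)\le k.\tag{15}$$

Let $\mathcal S$ be deterministic. If $\mathcal S\cap\mathcal A=\emptyset$, then $z$ equals the projection $z^{-\mathcal S}$ computed without the constraints in $\mathcal S$, and $b_i>a_i^\top z^{-\mathcal S}$ for all $i\in\mathcal S$. Given the other offsets, these inequalities hold with probability $\prod_{i\in\mathcal S}(1-F_i(a_i^\top z^{-\mathcal S}))$. Since $1-x\le e^{-x}$,

$$\mathbb P\big(\mathcal S\cap\mathcal A=\emptyset,\ W(\mathcal S)>u\big)\le e^{-u}.\tag{16}$$

*Step 3: few groups suffice.* Apply Lemma 4 to the rows $a_i$. Let $\mathcal F_j$ be the family of sets $\{i:|a_i^\top\tilde w|\ge j^{-1/2}\}$ with $\tilde w\in\mathcal W_j$. It is deterministic and has at most $(3m)^j$ members. Define

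$$Z\triangleq\sup\{W(\mathcal S)/j:\ j\ge1,\ \mathcal S\in\mathcal F_j,\ \mathcal S\cap\mathcal A=\emptyset\}.$$

By (16), for $u\ge\log(6m)$,

$$\mathbb P(Z>u)\le\sum_{j\ge1}(3me^{-u})^j\le6me^{-u}.$$

Hence $\mathbb EZ\le1+\log(6m)\le\log(17m)$.

Given $\tau\in(0,1]$, take $j=\lceil4/\tau^2\rceil\le5/\tau^2$, and let $\tilde w\in\mathcal W_j$ approximate $w_{\mathcal A}$. The corresponding member of $\mathcal F_j$ contains every $i$ with $|a_i^\top w_{\mathcal A}|\ge\tau$. It contains no active $i$, because those have $a_i^\top w_{\mathcal A}=0$. Therefore

$$Q(s)=\int_0^1W\big(\{i:|a_i^\top w_{\mathcal A}|\ge\tau\}\big)\,d\tau\le\int_0^\infty\min\Big\{W(\mathcal A^c),\frac{5Z}{\tau^2}\Big\}\,d\tau=2\sqrt{5Z\,W(\mathcal A^c)} .$$

By Cauchy–Schwarz and (15), $\mathbb E\,Q(s)\le\sqrt{20k\log(17m)}$. This proves the probability bound.

Since $\Gamma\equiv0$, this bound and Lemma 1 give $\mathbb EX_n\le\rho\ell_n+5\rho_0r$ with the smaller $\rho$. The rest of the proofs of Theorems 1 and 2 is unchanged. □

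## A4 Addendum to Section 4: proof of Proposition 2

In (i)–(iii), take $\mathcal C_n=\{z\in\mathbb R^2:z_1\le b_n\}$.

*(i)* Let $b_n=-\sigma\xi_n$, $y_n(\theta)=(\sigma\cos(\theta/\sigma),\theta)$ and $\varphi_n(z)=-z_2/\sqrt T$. The constants $G=k=1$, $L_f=\sqrt2$, $M_f=1/\sigma$ and $M_\varphi=0$ are admissible, and give $L=5/\sigma$. Start at $0$, with $\Theta=[0,\sigma\sqrt T/5]$. Then $g_t=-T^{-1/2}$ and $L\Delta=1$.

The phase $\theta_t/\sigma$ advances by $1/(5\sqrt T)$ per step. A context with $|b_n|<\sigma/2$ is active near even multiples of $\pi$ and inactive near odd ones. It therefore calls the solver at least $1+\lfloor(T-1)/(5\pi\sqrt T)\rfloor$ times. The event $|b_n|<\sigma/2$ has probability $1-e^{-1/2}$.

*(ii)* Write $\theta=(\theta^0,\dots,\theta^{p-1})$. For $1\le n<p$, let $y_n(\theta)=(\theta^0+\theta^n)(1,1)$ and $\varphi_n(z)=z_2-2z_1$. The other contexts have constant outputs and zero loss. With $u_n=\theta^0+\theta^n-b_n$,

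$$\Phi=\frac1N\sum_{n<p}|u_n|+\text{const}.$$

Let $s_n=1$ if the cached face of context $n$ is nonempty, and $s_n=-1$ otherwise. After the forward pass $s_nu_n\ge0$, and the update is

$$u_n\leftarrow u_n-\frac\eta N\Big(s_n+\sum_{l<p}s_l\Big).$$

If the signs were eventually constant, the nonnegative quantity $\sum_ns_nu_n$ would fall by at least $\eta(p-1)/N$ at every step. This is impossible, so the faces change infinitely often.

If all $u_n$ start in $(0,\eta p/N)$, they all change sign at every step. Each step then makes at least $p-1$ calls, and the $\theta^0$-component of $g_t$ has magnitude $(p-1)/N$.

*(iii)* Let $b_n=0$, $y_n(\theta)=(\theta,\theta)$ and $\varphi_n(z)=z_2-2z_1$ for all $n$. Then $\Phi(\theta)=|\theta|$. From any point of $(0,\eta)$, the iterate changes sign at every step.

*(iv)* Let $\mathcal C=\{z\in\mathbb R^m:z\le b\}$, with centered logistic offsets of scale $\sigma$, and take $k=m$. Consider the segment from $0$ to $(\ell/\sqrt m)(1,\dots,1)$. It contains a degenerate point whenever some $b_i$ lies in $[0,\ell/\sqrt m]$. As $\ell\to0$, this has probability $(1+o(1))\sqrt m\,\ell/(4\sigma)$. □
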